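\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Exc}{\operatorname{Exc}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vol}{\operatorname{vol}}
\setlist[enumerate]{label=(\roman*)}

\title{Maximum Risk Minimization:\\ When Is a Forest Better than a Tree?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MaxRM random forests predict a response from data gathered in several environments. The leaf values of each tree minimize the largest environment risk, and the trees are then averaged. We ask whether the average converges faster than one tree, as it can in ordinary regression. For trees on randomly shifted grids in dimension $d$, we compute the leading term of the excess maximum risk. If all environments share one covariate distribution, the forest attains the rate $n^{-4/(d+4)}+n^{-1/2}$. Under any smooth covariate shift and for $d\ge3$, there are problems on which it only has the single-tree rate $n^{-2/(d+2)}$ and is polynomially worse than the forest that ignores the environments. Better splits cannot restore the faster rate: for $d\ge4$, we prove a lower bound of order $n^{-2/(d+1)}/\log^2n$ that holds simultaneously for all axis-aligned splitting rules and all tree weights. Finally, we show that a forest whose trees are grown in pairs attains the faster rate under covariate shift, and that this rate is minimax optimal.
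\end{abstract}

\section{Introduction}
Suppose that a real response $Y$ is to be predicted from covariates $X\in\R^d$, and that the data come from $K$ environments with different distributions. Maximum risk minimization (MaxRM), also known as group distributionally robust optimization, seeks the predictor whose largest environment risk is smallest. It has been studied for linear models \citep{MB15}, for combinations of environment-specific predictors \citep[magging;][]{BM16} and for neural networks \citep{Sagawa20}.

\citet{Freni25} bring this principle to random forests \citep{Breiman01}. Their main method solves one MaxRM problem per tree, over the leaf values, and averages the resulting trees. An important motivation is that the method, unlike magging, permits the covariate distribution to differ between environments. They prove that the leaf values of one tree on a fixed partition are consistent, and they observe in a simulation without covariate shift that the forest is much more accurate than one tree. Their theory does not address the averaging step.

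In ordinary regression, averaging can change the rate of convergence. For twice differentiable regression functions and suitable random partitions, one tree has risk of order $n^{-2/(d+2)}$, whereas the forest attains $n^{-4/(d+4)}$ away from the boundary \citep{AG14,MGS20}. The effect goes back to averaged shifted histograms \citep{Scott85}. \citet{CO26} obtain optimal rates for ensembles of random partitions under a shift from a source to a target distribution. In the other direction, \citet{Mahler26} shows, for one distribution and certain data-independent trees, that an average of separate fits can be slower than a joint fit. None of these works involves a maximum over environments.

A second line of work concerns the fairness of ensembles. \citet{GH17} ask which fairness properties of classifiers survive random selection among them. \citet{Ko23} and \citet{Schw25} find empirically that groups gain unequally from deep ensembles, and they trace this to differences in the diversity of the members' predictions. The same mechanism drives our results. To our knowledge, its effect on rates of convergence has not been studied.

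In this work, we ask when a forest of MaxRM trees is better than one such tree. For trees on randomly shifted grids, the answer depends on the numbers $J_e=\E_e\|\nabla f^*(X)\|_2^2$, where $f^*$ is the MaxRM predictor. Averaging removes the fraction $\min_eJ_e/\bar J$ of the leading term of the excess risk, where $\bar J$ is a weighted mean of the $J_e$ (Theorem~\ref{thm:grid}). The rate therefore improves only if all $J_e$ agree, and this is guaranteed exactly when there is no covariate shift (Corollary~\ref{cor:shift}).

One may hope to avoid the loss with adaptive splits or optimized tree weights. We show that no such choice attains the optimal rate (Theorem~\ref{thm:all}). This result applies to the post-hoc and global algorithms of \citet{Freni25}, including their data-dependent splits and their bootstrap. The loss comes from balancing the environments tree by tree: if they are balanced for the forest as a whole, the optimal rate is attained (Theorem~\ref{thm:paired}).

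\subsection{Notation}
Environments are indexed by $e\in\{1,\dots,K\}$. We write $P_e$ and $\E_e$ for the distribution of $(X,Y)$ and the expectation in environment $e$, and $P_e(A)$ for $P_e(X\in A)$. We set
\[
f^e(x):=\E_e[Y\mid X=x],\qquad R_e(f):=\E_e[(Y-f(X))^2],\qquad \|f\|_e^2:=\E_e[f(X)^2].
\]
For $q$ in the probability simplex $\Delta_K$, the index $q$ refers to the mixture $P_q:=\sum_eq_eP_e$. In particular, $f^q$ is its regression function. The empirical versions are $\hat P_e$, $\hat\E_e$ and $\hat R_e$. A box is a product of intervals. Positive constants $c,C$ may change from line to line and never depend on the sample size, the grid or the number of trees.

\section{Averaging MaxRM trees}\label{sec:setting}
We work in the following setting, in which periodicity serves to exclude boundary effects.

\begin{setting}\label{set}
There are $K\ge2$ environments, with $n$ independent observations from each, and $|Y|\le1$. The covariates take values in $\Q\cup\{x_0\}$, where $\Q:=[0,1)^d$ and $x_0:=(2,\dots,2)$. On $\Q$, they have a density $p_e>0$, and $p_e$ and $f^e$ extend to $\mathbb Z^d$-periodic $C^2$ functions. We denote by $\mathcal P_L$ the set of all such $(P_1,\dots,P_K)$ for which the first and second partial derivatives of all $f^e$ and $\log p_e$ are bounded by $L>0$.
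\end{setting}

The optional point $x_0$ is needed only for Theorem~\ref{thm:all}. We evaluate a predictor by its \emph{excess maximum risk}
\[
\Exc(f):=\max_eR_e(f)-R^*,\qquad R^*:=\inf_g\max_eR_e(g),
\]
where $g$ ranges over all measurable functions. The benchmark is
\[
r_n:=n^{-4/(d+4)}+n^{-1/2},
\]
which is the minimax rate over $\mathcal P_L$ by Theorem~\ref{thm:paired}.

Given a finite partition, a \emph{MaxRM tree} is a minimizer of $\max_e\hat R_e(h)$ over all functions $h$ that are constant on the leaves \citep[Section~3.1]{Freni25}. Clipping to $[-1,1]$ increases no risk, so we take the values in $[-1,1]$. We assign $0$ to empty leaves and break other ties in any measurable way. The \emph{$q$-weighted tree} has value $\hat\E_q[Y\one_A]/\hat P_q(A)$ on the leaf $A$, with $0/0:=0$.

The effect of averaging can be seen from the ambiguity decomposition of \citet{KV95}. For $f=B^{-1}\sum_{b=1}^Bh_b$, it states that
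\[
R_e(f)=\frac1B\sum_{b=1}^BR_e(h_b)-\frac1B\sum_{b=1}^B\|h_b-f\|_e^2 .
\]
The last term, the diversity, depends on $e$ only through the covariate distribution. If each tree has equal risk in all environments, the maximum risk falls by the \emph{smallest} of the $K$ diversities. In effect, each tree compensates the environments in which its own approximation error is large. Averaging removes that error but keeps the compensation.

\section{Excess risk of MaxRM forests on random grids}\label{sec:grid}
Identify $\Q$ with the torus. A \emph{random grid} divides it into $N^d$ cubes of side $1/N$, all translated by one uniformly distributed vector; $\{x_0\}$ is a further leaf. This is a periodic, multivariate version of the model of \citet[Section~4]{AG14}. Let $\hat f_{N,B}$ be the average of $B$ MaxRM trees, fitted to the full data on independent random grids. In this section, constants may depend on $(P_1,\dots,P_K)$.

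\begin{assumption}[Regularity]\label{ass:reg}
For all $e$, we have $P_e(\{x_0\})=0$, the functions $p_e$ and $f^e$ are $C^3$, and $\Var_e(Y\mid X)\ge\sigma_0^2>0$.
\end{assumption}

\begin{assumption}[Conflicting environments]\label{ass:conf}
There is a $q^*\in\Delta_K$ with positive entries such that $f^*:=f^{q^*}$ has the same risk in all environments. The functions $g_e:=p_e\cdot(f^*-f^e)$ span a space of dimension $K-1$.
\end{assumption}

Since $f^*$ minimizes $R_{q^*}$ and has equal risks, it solves the MaxRM problem. The relation $\sum_eq^*_eg_e=0$ always holds, so the second condition only excludes further linear relations. For $K=2$, it says that $f^1\ne f^2$. Define
\[
J_e:=\E_e\|\nabla f^*(X)\|_2^2,\qquad \bar J:=\sum_eq_e^*J_e,\qquad J_{\min}:=\min_eJ_e .
\]

\begin{theorem}[Gain from averaging]\label{thm:grid}
Suppose that Assumptions~\ref{ass:reg} and~\ref{ass:conf} hold, and let $\varepsilon_{n,N}:=N^{-4}+N^d/n+n^{-1/2}$.
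\begin{enumerate}
\item For all $n$, $N$ and $B$,
\begin{align*}
\E\Exc(\hat f_{N,1})&=\frac{\bar J}{12N^2}+O(\varepsilon_{n,N}),\\
\E\Exc(\hat f_{N,B})&=\frac{\bar J-J_{\min}}{12N^2}+O\Big(\varepsilon_{n,N}+\frac1{BN^2}\Big).
\end{align*}
\item If $J_1,\dots,J_K$ are not all equal, there is an $N_0$ such that, for all $N\ge N_0$, $n$ and $B$,
\[
\E\Exc(\hat f_{N,B})\ge c\big(N^{-2}+\min\{N^d/n,1\}\big)-Cn^{-1/2}.
\]
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:grid}. If $p_1\ne p_2$, then $J_1-J_2=\int\|\nabla f^*\|_2^2\,(p_1-p_2)$ is a nonzero quadratic form in $f^*$. In this sense, (ii) is the generic case under covariate shift.

\begin{corollary}[Role of covariate shift]\label{cor:shift}
Let $d\ge3$, and fix positive periodic $C^3$ probability densities $p_1,\dots,p_K$.
\begin{enumerate}
\item If the densities coincide, then $\E\Exc(\hat f_{N,B})=O(r_n)$ for $N\asymp n^{1/(d+4)}$ and $B\ge N^2$, whenever Assumptions~\ref{ass:reg} and~\ref{ass:conf} hold.
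\item Otherwise, there are conditional distributions of $Y$ given $X$ that satisfy both assumptions and do not depend on $n$, such that
\[
\inf_{N\ge N_0,\,B\ge1}\E\Exc(\hat f_{N,B})\asymp\inf_{N\ge N_0}\E\Exc(\hat f_{N,1})\asymp n^{-2/(d+2)}.
\]
On the same problem, the ordinary forest of pooled leaf means, with $N$ and $B$ as in (i), has expected excess maximum risk $O(r_n)$.
\end{enumerate}
\end{corollary}

The proof is given in Appendix~\ref{app:shift}. Part (ii) shows that re-optimizing the leaves for the worst environment can make the worst-case excess risk larger by a power of $n$.

\section{A lower bound for all splitting rules}\label{sec:all}
We now let the partitions and the tree weights be arbitrary. They may depend on the data, on each other, and even on the unknown distributions.

\begin{theorem}[Lower bound for all partitions and weights]\label{thm:all}
Let $d\ge4$, $K=2$ and $L,\alpha>0$. There is a $c>0$ such that, for all sufficiently large $n$, some $(P_1,P_2)\in\mathcal P_L$ has the following property. Draw the data and at most $n^\alpha$ bootstrap samples of the pooled data. With probability at least $1-1/n$,
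\[
\Exc(f)\ge c\,n^{-2/(d+1)}(\log n)^{-2}
\]
holds simultaneously for all convex combinations $f$ of MaxRM trees, where each tree uses an arbitrary partition of $\R^d$ into boxes and is fitted to the data or to one of the bootstrap samples.
\end{theorem}

The proof is given in Appendix~\ref{app:all}. The bound exceeds $r_n$ by a power of $n$, and the ratio of the two exponents tends to $1/2$ as $d$ grows. The theorem covers MaxRM-RF-posthoc, -global and -global-NonDFS of \citet{Freni25}, for every leaf size, depth and $m_{\mathrm{try}}$, provided that the leaf values are computed exactly. Their weighted versions fit the trees on a random $70\%$ of the data, and the proof applies to them unchanged. Here and in Corollary~\ref{cor:shift}, the noise is homoscedastic within each environment, as those authors assume.

The construction leaves no good leaf size. On $\Q$, the second environment is rare and has a shifted response. Small leaves overfit its few observations, while large leaves underfit the first environment. Both errors make the first environment look harder than it is. Every tree therefore moves its prediction at $x_0$ in the same direction, and no average can undo this.

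\section{Paired random forest}\label{sec:paired}
The preceding results suggest adapting the environment weights to the risks of the forest. These risks can be estimated without building the forest, because the product of the residuals of two independent trees is unbiased for the squared residual of their expectation.

Let $n\ge2$, and set aside $m:=\lfloor n/2\rfloor$ observations $(x_b^e,y_b^e)_{b=1}^m$ from each environment. Consider any base procedure that, given $q\in\Delta_K$, uses the remaining data to produce a random tree with values in $[-1,1]$. Let $F_q$ be the expectation of this tree given the data, that is, the infinite forest. Start with uniform weights $q^{(1)}$, put $\nu:=\frac15\sqrt{8\log(K)/m}$, and repeat the following steps for $b=1,\dots,m$.
\begin{enumerate}
\item Draw two independent trees $h_b$ and $h_b'$ from the base procedure with weights $q^{(b)}$.
\item For all $e$, compute $z_{b,e}:=(y_b^e-h_b(x_b^e))\,(y_b^e-h_b'(x_b^e))$.
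\item Choose $q^{(b+1)}\in\Delta_K$ with $q^{(b+1)}_e\propto q^{(b)}_e\exp(\nu z_{b,e})$.
\end{enumerate}
The \emph{paired forest} $\hat f^{\mathrm{pair}}$ is the average of the $2m$ trees. No cone program has to be solved. Step (iii) is the standard multiplicative-weights approach to robust learning \citep{Chen17,Sagawa20,AZ22}. Step (ii) applies the double sampling device of \citet{Baird95} to the randomness of the trees.

\begin{theorem}[Optimality of the paired forest]\label{thm:paired}
In Setting~\ref{set}, the following statements hold, with constants that depend only on $d$, $K$ and $L$.
\begin{enumerate}
\item For every base procedure,
\[
\E\Exc(\hat f^{\mathrm{pair}})\le\E\sup_{q\in\Delta_K}\|F_q-f^q\|_q^2+13\sqrt{\log(2K)/m}.
\]
\item For $q$-weighted trees on random grids with $N=\lceil n^{1/(d+4)}\rceil$, we have $\sup_{\mathcal P_L}\E\Exc(\hat f^{\mathrm{pair}})\le Cr_n$.
\item Every estimator $\hat f$ satisfies $\sup_{\mathcal P_L}\E\Exc(\hat f)\ge cr_n$.
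\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:paired}. Part (ii) includes the distributions of Corollary~\ref{cor:shift} and Theorem~\ref{thm:all}. Part (iii) combines two standard arguments \citep[cf.][]{Stone82,Soma22} and is included for completeness.

\section{Summary and future work}
Averaging MaxRM trees lowers the maximum risk only by the smallest diversity across environments. Without covariate shift, this is enough for the forest to converge faster than a tree. With covariate shift, grid forests generically keep the single-tree rate, and no axis-aligned splitting rule or tree weighting is minimax optimal. Balancing the environments at the level of the forest restores optimality.

Several questions remain. The distribution in Theorem~\ref{thm:all} depends on $n$ and has a point mass, and we do not know whether its exponent is sharp. That theorem does not cover MaxRM-RF-local or the reweighting of ordinary trees, since these methods do not use MaxRM trees. We have treated only the mean squared error, and not the negative reward or the regret. Finally, our results concern rates. We have run no experiments, and the size of the effect at practical sample sizes is open.

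\appendix
\section{Proofs}
\subsection{Additional results}
We use two elementary facts. First, fix a partition and let $\hat V(q):=\min_h\hat R_q(h)$, where $h$ ranges over the functions that are constant on the leaves. By the minimax theorem, $\max_q\hat V(q)=\min_h\max_e\hat R_e(h)$. Hence every MaxRM tree $\hat h$ minimizes $\hat R_q$ for any maximizer $q$ of $\hat V$, and for such $q$,
\begin{equation}\label{eq:dual}
\hat\E_q[(Y-\hat h(X))\one_A]=0\quad\text{for all leaves }A.
\end{equation}
Second, on $\Q$ we have $f^q=\sum_e\pi_ef^e$ and $\nabla\log p_q=\sum_e\pi_e\nabla\log p_e$, where $\pi_e:=q_ep_e/p_q$ satisfies $\nabla\pi_e=\pi_e(\nabla\log p_e-\nabla\log p_q)$. Thus $\nabla\log p_q$ and the first two derivatives of $f^q$ are bounded, uniformly over $q\in\Delta_K$ and over $\mathcal P_L$.

For a leaf $A$ of a fixed partition, define
\[
D^j_{e,A}:=(\hat\E_e-\E_e)[Y^j\one_A]\quad(j=0,1),\qquad
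\chi_A^2:=\sum_e\frac{(D^0_{e,A})^2+(D^1_{e,A})^2}{P_e(A)},\qquad\chi^2:=\sum_A\chi_A^2 .
\]

\begin{lemma}[Leaf values for all weights]\label{lem:leaf}
We have $\E\chi_A^2\le2K/n$. Let $q\in\Delta_K$ satisfy $P_q(A)>0$, let $\theta:=\E_q[Y\mid X\in A]$, and let $\hat\theta\in[-1,1]$ satisfy $\hat\E_q[(Y-\hat\theta)\one_A]=0$. Then
\[
P_q(A)(\hat\theta-\theta)=\sum_eq_e(D^1_{e,A}-\hat\theta D^0_{e,A})
\qquad\text{and}\qquad P_q(A)(\hat\theta-\theta)^2\le2\chi_A^2 .
\]
\end{lemma}
\begin{proof}
Each $D^j_{e,A}$ is centered with variance at most $P_e(A)/n$. Both sides of the identity equal $(\hat\E_q-\E_q)[(Y-\hat\theta)\one_A]$. By the Cauchy--Schwarz inequality, the square of the right-hand side is at most $P_q(A)\sum_eq_e(D^1_{e,A}-\hat\theta D^0_{e,A})^2/P_e(A)\le2P_q(A)\chi_A^2$.
\end{proof}

\begin{lemma}[Cell means on a grid]\label{lem:taylor}
Let $p>0$ and $f$ be periodic, with $\nabla\log p$ and the first two derivatives of $f$ bounded. On each cell $A$ of a random grid of side $\ell=1/N$, let $h:=\int_Afp/\int_Ap$. The following bounds hold uniformly in the point, the cell and the shift.
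\begin{enumerate}
\item $h(x)-f(x)=O(\ell)$ and $\E h(x)-f(x)=O(\ell^2)$, with constants that depend only on $d$ and the assumed bounds.
\item For periodic $\phi\in C^1$, we have $\int_A(h-f)\phi=O(\ell^{d+2})$.
\item For $f\in C^3$ and periodic $\phi\in C^2$, we have $\int(h-f)^2\phi=\frac{\ell^2}{12}\int\|\nabla f\|_2^2\,\phi+O(\ell^4)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $z$ be the center of $A$. On $A$, we have $p=p(z)(1+O(\ell))$, and $\int_A(x-z)\,dx=0$. Therefore $h=f(z)+O(\ell^2)$ and
\[
h(x)-f(x)=-\nabla f(z)^\top(x-z)+O(\ell^2).
\]
This gives (ii). It also gives (i), since $\nabla f(z)=\nabla f(x)+O(\ell)$ and, for fixed $x$, the vector $x-z$ is uniform on $[-\ell/2,\ell/2]^d$. If $f\in C^3$, the remainder is an even function of $x-z$ of size $O(\ell^2)$, plus $O(\ell^3)$. Odd terms integrate to zero, so
\[
\int_A(h-f)^2\phi=\frac{\ell^{d+2}}{12}\|\nabla f(z)\|_2^2\,\phi(z)+O(\ell^{d+4}).
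\]
Summing over $A$ gives (iii), because the midpoint rule has error $O(\ell^2)$ for the $C^2$ function $\|\nabla f\|_2^2\,\phi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:grid}}\label{app:grid}
Write $\ell=1/N$. The norm $\|\cdot\|$ of $L^2(\Q)$ is equivalent to every $\|\cdot\|_q$, uniformly in $q$. For all $f$,
\begin{equation}\label{eq:expand}
R_e(f)-R^*=2\int g_e(f-f^*)+\|f-f^*\|_e^2 .
\end{equation}
Averaging with the weights $q^*$ gives
\begin{equation}\label{eq:quad}
\Exc(f)\ge R_{q^*}(f)-R^*=\|f-f^*\|_{q^*}^2 .
\end{equation}

\paragraph{Proof of (i).}
Fix a grid. Let $h^*$ be the tree with values $\theta_A^*:=\E_{q^*}[Y\mid X\in A]$, and let $M:=R_{q^*}(h^*)$. By \eqref{eq:expand}, \eqref{eq:quad} and Lemma~\ref{lem:taylor},
\begin{equation}\label{eq:M}
M=R^*+\ell^2\bar J/12+O(\ell^4),\qquad R_e(h^*)=M+O(\ell^2).
\end{equation}

\emph{Step 1: a tree with almost equal risks.} The linear map $\phi\mapsto(2\int g_e\phi)_{e}$ is injective on the span of the $g_e$ and takes values in $\{v\in\R^K:\sum_eq_e^*v_e=0\}$. Both spaces have dimension $K-1$, so the map is a bijection. By \eqref{eq:M}, the span thus contains a $\phi$ with $C^2$ norm $O(1)$ such that $2\ell^2\int g_e\phi=M-R_e(h^*)$ for all $e$. Let $\bar\phi$ consist of the unweighted cell means of $\phi$, and put $h^\circ:=h^*+\ell^2\bar\phi$. By Lemma~\ref{lem:taylor}(ii), applied to $\bar\phi-\phi$ and to $h^*-f^*$,
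\[
R_e(h^\circ)=R_e(h^*)+2\ell^2\!\int g_e\bar\phi+2\ell^2\!\int(h^*-f^*)\bar\phi\,p_e+\ell^4\|\bar\phi\|_e^2=M+O(\ell^4).
\]

\emph{Step 2: the risks of the MaxRM tree $\hat h$.} Let $\zeta:=\max_e|(\hat R_e-R_e)(h^*)|$ and $S:=\ell^4+\chi^2+\zeta$. Then $\E S=O(\varepsilon_{n,N})$ by Lemma~\ref{lem:leaf}. For a tree $h$ with values $\theta_A=O(1)$,
\[
(\hat R_e-R_e)(h)-(\hat R_e-R_e)(h^*)=\sum_A(\theta_A-\theta_A^*)\big((\theta_A+\theta_A^*)D^0_{e,A}-2D^1_{e,A}\big),
\]
so $|(\hat R_e-R_e)(h)|\le\zeta+C\chi\|h-h^*\|$ by the Cauchy--Schwarz inequality. We apply this to $\hat h$ and $h^\circ$. Since $\max_e\hat R_e(\hat h)\le\max_e\hat R_e(h^\circ)$, we obtain
\[
M+\|\hat h-h^*\|_{q^*}^2=R_{q^*}(\hat h)\le\max_eR_e(\hat h)\le M+C\ell^4+2\zeta+C\chi\big(\|\hat h-h^*\|+\ell^2\big).
\]
Solving this quadratic inequality yields $\|\hat h-h^*\|^2\le CS$, and then $\max_eR_e(\hat h)\le M+CS$. Moreover, $\sum_eq_e^*R_e(\hat h)\ge M$ and all $q_e^*$ are positive. Hence
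\begin{equation}\label{eq:equal}
R_e(\hat h)=M+O(S)\quad\text{for all }e.
\end{equation}
Together with \eqref{eq:M}, this proves the claim for one tree.

\emph{Step 3: averaging.} As $\hat h-h^*$ is constant on cells, Lemma~\ref{lem:taylor}(ii) gives $|\int(\hat h-h^*)(h^*-f^*)p_e|\le C\ell^2\|\hat h-h^*\|\le CS$. By Lemma~\ref{lem:taylor}(iii), it follows that $\|\hat h-f^*\|_e^2=\ell^2J_e/12+O(S)$. Inserting this, \eqref{eq:M} and \eqref{eq:equal} into \eqref{eq:expand}, we find
\[
2\int g_e(\hat h-f^*)=\ell^2(\bar J-J_e)/12+O(S).
\]
The left-hand side is affine in $\hat h$. Write $\hat f=\hat f_{N,B}$, and let $\bar S$ be the mean of $S$ over the $B$ grids. Then
\begin{equation}\label{eq:forest}
R_e(\hat f)-R^*=\ell^2(\bar J-J_e)/12+O(\bar S)+\|\hat f-f^*\|_e^2 .
\end{equation}
The trees $h^*$ of the different grids are independent, so Lemma~\ref{lem:taylor}(i) and Step 2 give
\begin{equation}\label{eq:L2}
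\E\|\hat f-f^*\|^2\le C\big(\ell^4+\ell^2/B+\E\|\hat h-h^*\|^2\big)\le C(\varepsilon_{n,N}+\ell^2/B).
\end{equation}
Taking the maximum over $e$ and the expectation in \eqref{eq:forest} proves (i).

\paragraph{Proof of (ii).}
Let $k:=n\ell^d$ and $\Gamma:=(\bar J-J_{\min})/12>0$. By \eqref{eq:forest}, there is a $C'$ such that $\E\Exc(\hat f)\ge\Gamma\ell^2-C'(\ell^4+1/k+n^{-1/2})$. Choose $N_0\ge4$ so large that $C'\ell^2\le\Gamma/4$ and that cubes of side $2\ell$ have probability at most $1/2$ in every environment. If $k\ell^2\ge4C'/\Gamma$, the claim follows. Assume from now on that $k\ell^2<4C'/\Gamma$. By \eqref{eq:quad}, it suffices to show that
\begin{equation}\label{eq:var}
\E\|\hat f-f^*\|^2\ge c\min\{1/k,1\}.
\end{equation}

Fix $x$ and let $x':=x+(2\ell,0,\dots,0)$ on the torus. Let $W$ and $W'$ be the half-open cubes of side $2\ell$ centered at $x$ and $x'$. They are disjoint and, up to null sets, contain every cell that contains $x$ and $x'$, respectively. For $0<\mu\le\sigma_0^2/2$, define $\tilde P_e$ by
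\[
\frac{d\tilde P_e}{dP_e}:=1+\mu\,(\one_W-\one_{W'})(X)\,\frac{Y-f^e(X)}{\Var_e(Y\mid X)} .
\]
This leaves the covariate distributions unchanged and adds $\mu(\one_W-\one_{W'})$ to every regression function. Let the data be drawn from the $\tilde P_e$, and define $\chi_A$ accordingly. Consider one tree, its weights $q$ from \eqref{eq:dual}, and its cells $A\ni x$ and $A'\ni x'$. Since $f^q$ is Lipschitz uniformly in $q$, Lemma~\ref{lem:leaf} gives
\[
\hat h(x)=f^q(x)+\mu+O(\ell+\ell^{-d/2}\chi_A),\qquad \hat h(x')=f^q(x)-\mu+O(\ell+\ell^{-d/2}\chi_{A'}).
\]
The term $f^q(x)$ cancels in the difference. Thus $\Xi:=(\hat f-f^*)(x)-(\hat f-f^*)(x')$ satisfies
\[
\tilde\E|\Xi-2\mu|\le C(\ell+k^{-1/2})\le C''k^{-1/2},
\]
where $C''$ does not depend on $\mu$. Take $\mu:=2C''k^{-1/2}$, which is admissible if $k$ exceeds a constant $k_0$. By Markov's inequality, $\{\Xi\ge\mu\}$ has probability at least $1/2$ under the modified distributions. The likelihood ratio of the whole sample has second moment at most $(1+C\mu^2\ell^d)^{Kn}=O(1)$. By the Cauchy--Schwarz inequality, the same event has probability at least $c$ under the original distributions. Hence $\E\Xi^2\ge c/k$. Since $\int\Xi^2\,dx\le4\|\hat f-f^*\|^2$, we obtain \eqref{eq:var}.

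If $k\le k_0$, then $W$ contains no observation with probability $\prod_e(1-P_e(W))^n\ge e^{-Ck_0}$, and in that case $\hat f(x)=0$. Thus $\E\|\hat f-f^*\|^2\ge c\|f^*\|^2$, which is positive because $\bar J>0$. This proves \eqref{eq:var} and the theorem.\qed

\subsection{Proof of Corollary~\ref{cor:shift}}\label{app:shift}
If the densities coincide, so do the $J_e$, and (i) follows from Theorem~\ref{thm:grid}(i).

For (ii), we may assume that $p_1>p_2$ on a closed ball $U$. Let $U'$ be a closed ball disjoint from $U$. Choose a smooth $f^*\ne0$ supported in $U$ with $|f^*|\le1/4$. Choose linearly independent smooth functions $g_1,\dots,g_{K-1}$ supported in $U'$, put $g_K:=-\sum_{e<K}g_e$, and scale them so that $|g_e/p_e|\le1/4$. In environment $e$, let
\[
Y=f^*(X)-\frac{g_e(X)}{p_e(X)}+\sigma_e\xi,\qquad\sigma_e^2:=\frac14-\int\frac{g_e^2}{p_e}\ge\frac3{16},
\]
where $\xi$ is an independent uniform random sign. Then $|Y|\le1$ and $R_e(f^*)=1/4$ for all $e$, and both assumptions hold with uniform $q^*$. Since $J_1>J_2$ and $n^{-1/2}=o(n^{-2/(d+2)})$, Theorem~\ref{thm:grid}(ii) gives the lower bounds. Theorem~\ref{thm:grid}(i) with $N\asymp n^{1/(d+2)}$ and $B=1$ gives the upper bounds.

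The ordinary tree $\check h$ is the $q^*$-weighted tree. By Lemma~\ref{lem:leaf}, $\|\check h-h^*\|\le C\chi$, so \eqref{eq:L2} also holds for the ordinary forest. It remains to bound the linear term in \eqref{eq:expand}. For large $N$, we have $h^*=f^*=0$ on all cells that meet $U'$. The numbers $\kappa_A:=\int_Ag_e/P_{q^*}(A)$ are bounded and vanish on all other cells. By Lemma~\ref{lem:leaf},
\[
\int g_e(\check h-f^*)=\frac1K\sum_{j=1}^K\sum_A\kappa_AD^1_{j,A}-\frac1K\sum_{j=1}^K\sum_A\kappa_A\,(\check h-h^*)|_A\,D^0_{j,A}.
\]
The first term is an average of centered sample means of bounded variables, so its expected absolute value is $O(n^{-1/2})$. The second is $O(\chi\|\check h-h^*\|)=O(\chi^2)$. The ordinary forest therefore has expected excess maximum risk $O(\varepsilon_{n,N}+\ell^2/B)=O(r_n)$.\qed

\subsection{Proof of Theorem~\ref{thm:all}}\label{app:all}
We first record properties of the samples and define the distributions. We then show that, on every partition, a certain weighted tree has a larger empirical risk in the first environment. This bounds all MaxRM trees at $x_0$ from below, which in turn bounds the excess risk. Throughout, $n$ is sufficiently large in terms of $d$, $L$ and $\alpha$, and $\rho:=\sqrt{\log(n)/n}$.

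\paragraph{Step 1: the samples.}
We use the relative Vapnik--Chervonenkis inequalities \citep[Theorem~5.1]{BBL05}. Let $\mu_s$ be the empirical measure of $s$ independent draws from any distribution $\mu$ on $\R^d$. Then, with probability at least $1-8(2s+1)^{2d}e^{-st^2/4}$, all boxes $A$ satisfy
\[
\mu(A)-\mu_s(A)\le t\sqrt{\mu(A)}\quad\text{and}\quad\mu_s(A)-\mu(A)\le t\sqrt{\mu_s(A)},
\]
and hence $\mu(A)\le2\mu_s(A)+t^2$ and $\mu_s(A)\le2\mu(A)+t^2$.

Except with probability $e^{-cn}$, a bootstrap sample has between $n/2$ and $2n$ observations from each environment. Given these numbers, they are independent draws from that environment's data. We apply the inequalities above and Hoeffding's inequality, first to the data and then conditionally to each bootstrap sample. By a union bound, there is a $C_0=C_0(d,\alpha)\ge1$ such that, with probability at least $1-1/n$, the data and all bootstrap samples have the following properties for $e=1,2$.
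\begin{enumerate}[label=(E\arabic*)]
\item Every observation has $\hat P_e$-mass at least $1/(2n)$.
\item For all boxes $A$, we have $\hat P_e(A)\le4P_e(A)+C_0\rho^2$ and $P_e(A)\le4\hat P_e(A)+C_0\rho^2$.
\item $\hat P_e(\{x_0\})$, $\hat\E_e[Y\one_{\{x_0\}}]$ and $\hat R_e(f_0)$, with $f_0$ defined below, are within $O(\rho)$ of their population values.
\end{enumerate}
The rest of the proof is deterministic.

\paragraph{Step 2: the distributions.}
Define the constants
\[
C_1:=16^{d+1}C_0,\qquad c_1:=16^{-d}/1024,\qquad w:=\max\{256dC_1,\,512/c_1\},\qquad u_0:=1/(2+4w),
\]
and the sequences
\[
\eta:=\frac1{\log n},\qquad\gamma:=\Big(\frac{\eta^d}{n}\Big)^{1/(d+1)},\qquad\tau:=\frac{4^{-d-5}u_0^2}{32}\,\gamma,\qquad\delta:=4^{-d-5}\tau\gamma .
\]
Then $\tau^2=u_0^2\delta/32$ and $\delta\ge cn^{-2/(d+1)}(\log n)^{-2}$. Since $d\ge4$, we have $\rho=o(\delta)$.

Let $\varphi(x):=2+\eta\sum_{j=1}^d\cos(2\pi x_j)$, let $\xi$ be an independent uniform random sign, and let $X$ be uniform on $\Q$ whenever $X\ne x_0$. The two environments are as follows.
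\[
\begin{array}{c|ccc}
 & P_e(\Q) & Y\text{ on }\Q & Y\text{ at }x_0\\\hline
e=1 & 1/2 & \varphi(X) & 1/2\\
e=2 & \tau & \varphi(X)+1+\sigma\xi & \sigma\xi
\end{array}
\]
Put $q^w:=(1,w)/(1+w)$ and $u:=f^{q^w}(x_0)=1/(2+4w(1-\tau))\in[u_0,1/100]$. Let $f_0$ equal $\varphi$ on $\Q$ and $u$ at $x_0$. Its risks are $R_1(f_0)=\frac12(\frac12-u)^2$ and $R_2(f_0)=\tau+(1-\tau)u^2+\sigma^2$. We can therefore choose $\sigma\in(0,1/2)$ such that
\[
R_2(f_0)=R_1(f_0)+\delta .
\]
Here $|Y|\le4$. Dividing $Y$ by $4$ gives an element of $\mathcal P_L$ and divides all risks by $16$, so we may work with the unscaled responses.

\paragraph{Step 3: variation of $\varphi$ in a box.}
For a box $A\subseteq\Q$, let $a:=\hat P_1(A)$ and $\omega:=\sup_A\varphi-\inf_A\varphi\le2d\eta$. Let $G:=[1/8,3/8]^d$. We claim that
\begin{align}
A\cap G\ne\emptyset\ &\Longrightarrow\ \omega\ge\eta\vol(A)^{1/d},\label{eq:osc}\\
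a\ge C_1\rho^2\ &\Longrightarrow\ \vol(A)\ge a/4\ \text{ and }\ \inf_{\theta\in\R}\hat\E_1[(\theta-\varphi)^2\one_A]\ge c_1a\omega^2 .\label{eq:spread}
\end{align}
On an interval $I\subseteq[0,1]$, the oscillation of $\psi(x):=\cos(2\pi x)$ is at least $|I|\sup_I|\psi'|/4$. Indeed, consider the longer of the parts of $I$ on either side of $1/2$. On this part, $\psi$ is monotone and $|\psi'|$ is concave, and by symmetry $|\psi'|$ has the same supremum as on $I$. The integral of $|\psi'|$ over the part is at least half its length times this supremum. Since $|\psi'|\ge4$ on $[1/8,3/8]$, we obtain \eqref{eq:osc}.

The same bound shows that $I$ has a subinterval of length $|I|/16$ on which $\psi$ is within a quarter of its oscillation from its supremum, and likewise for the infimum. Taking products, we find two sub-boxes of $A$, each of volume $16^{-d}\vol(A)$, between which $\varphi$ differs by at least $\omega/2$. For any $\theta$, we have $|\theta-\varphi|\ge\omega/4$ on one of them. If $a\ge C_1\rho^2$, then (E2) gives $\vol(A)\ge a/4$. By (E2) again, each sub-box has $\hat P_1$-mass at least $(16^{-d}a/8-C_0\rho^2)/4\ge16^{-d}a/64$. This proves \eqref{eq:spread}.

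\paragraph{Step 4: the $q^w$-weighted tree $t$ satisfies $\hat R_1(t)>\hat R_2(t)$.}
Fix one of the samples and any partition into boxes. Let $\hat u:=\hat\E_{q^w}[Y\mid X=x_0]$, and let $\hat f_0$ equal $\varphi$ on $\Q$ and $\hat u$ at $x_0$. By (E3), $\hat u=u+O(\rho)$ and
\begin{equation}\label{eq:sum}
\hat R_1(t)-\hat R_2(t)=-\delta+O(\rho)+\sum_AI_A,\qquad I_A:=(\hat\E_1-\hat\E_2)\big[\big((Y-t)^2-(Y-\hat f_0)^2\big)\one_A\big].
\end{equation}
For a leaf $A$, let $a$ and $\omega$ be as in Step 3 for the box $A\cap\Q$, and let $b:=\hat P_2(A\cap\Q)$.

\emph{Leaves that do not contain $x_0$.} Let $g:=t-\varphi$. In the second environment, let $Z:=Y-\varphi(X)\in[1/2,3/2]$. Then
\[
I_A=\hat\E_1[g^2\one_A]+\hat\E_2[(2Zg-g^2)\one_A].
\]
If $b=0$, this is nonnegative. Otherwise, $b\ge1/(2n)$. Let $\beta:=wb/(a+wb)$ and $\bar Z:=\hat\E_2[Z\one_A]/b$. On $A$, we can write $g=\beta\bar Z+s$ for a function $s$ with $|s|\le\omega\le1$. Therefore
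\begin{align*}
\hat\E_2[(2Zg-g^2)\one_A]&=b(2\beta-\beta^2)\bar Z^2+\hat\E_2\big[\big(2(Z-\beta\bar Z)s-s^2\big)\one_A\big]\\
&\ge b(\beta/4-4\omega).
\end{align*}
If $\beta\ge32\omega$, this is at least $b\beta/8$. If $\beta<32\omega$, then $\beta\le1/2$ and
\[
a=\frac{wb(1-\beta)}{\beta}\ge\frac{wb}{64\omega}\ge\frac{w\log n}{256\,dn}\ge C_1\rho^2 .
\]
Now \eqref{eq:spread} gives $\hat\E_1[g^2\one_A]\ge c_1wb\omega/64\ge8b\omega$, so that $I_A\ge b(\beta/4+4\omega)$. In both cases,
\[
I_A\ge b\max\{\beta,\omega\}/8\ge0.
\]
Suppose in addition that $A$ meets $G$. If $a\le1/(n\gamma)$, then $wb\ge1/n$ implies $\beta\ge\gamma/2$. If $a>1/(n\gamma)$, then $a\ge C_1\rho^2$, and \eqref{eq:osc} and \eqref{eq:spread} imply $\omega\ge\eta(4n\gamma)^{-1/d}\ge\gamma/4$. Thus every leaf without $x_0$ satisfies
\begin{equation}\label{eq:leafgain}
I_A\ge\gamma\hat P_2(A\cap G)/32 .
\end{equation}

\emph{The leaf that contains $x_0$.} All responses on $\Q$ lie in $[3/2,4]$, and $\hat P_2(\{x_0\})\ge1/2$. The leaf value $\theta$ therefore satisfies $0\le\hat u\le\theta\le\hat u+8a/w+8b$. Since $b=o(1)$ by (E2), this gives $\theta\le1/2$. The observations at $x_0$ contribute at least $-4(\theta-\hat u)$ to $I_A$. Those in $\Q$ contribute at least $a-16b$. Hence $I_A\ge a/2-48b$. Two applications of (E2) give
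\[
b\le4\tau\vol(A\cap\Q)+C_0\rho^2\le32\tau a+2C_0\rho^2 .
\]
It follows that $I_A\ge b-O(\rho^2)$, so \eqref{eq:leafgain} holds for this leaf up to $O(\rho^2)$.

By (E2), $\hat P_2(G)\ge4^{-d}\tau/8$. Summing \eqref{eq:leafgain} over the leaves gives $\sum_AI_A\ge4\delta-O(\rho^2)$. As $\rho=o(\delta)$, the right-hand side of the first identity in \eqref{eq:sum} is positive.

\paragraph{Step 5: every MaxRM tree $\hat h$ satisfies $\hat h(x_0)\ge u-O(\rho)$.}
Let $q$ maximize $\hat V$ on the given partition. If $q_2>q_2^w$, then Step 4 gives $\hat V(q)\le\hat R_q(t)<\hat R_{q^w}(t)=\hat V(q^w)$, a contradiction. Thus $q_2\le q_2^w$. At $x_0$, the responses of the first environment exceed those of the second, so $\hat\E_q[Y\mid X=x_0]\ge\hat u$. All responses on $\Q$ are larger still. Hence \eqref{eq:dual} gives $\hat h(x_0)\ge\hat u=u-O(\rho)$. This bound is uniform over the samples and partitions, so it also holds for every convex combination $f$ of MaxRM trees.

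\paragraph{Step 6: the excess risk.}
Lower the value of $f_0$ at $x_0$ by $\delta$. This increases $R_1$ by $(\frac12-u)\delta+\delta^2/2\le\delta/2$ and decreases $R_2$ by $(1-\tau)(2u\delta-\delta^2)\ge u\delta$. Therefore
\begin{equation}\label{eq:opt}
R^*\le R_2(f_0)-u\delta .
\end{equation}
Now let $v:=f(x_0)\ge u-O(\rho)$, let $g:=f-\varphi$ on $\Q$, and let $\lambda:=u/4$. With $\Psi(v):=(1-\tau)v^2+\frac\lambda2(\frac12-v)^2$, we have
\[
(R_2+\lambda R_1)(f)-(R_2+\lambda R_1)(f_0)=\Psi(v)-\Psi(u)+\int_\Q\Big(\big(\tau+\tfrac\lambda2\big)g^2-2\tau g\Big).
\]
The minimizer of the convex quadratic $\Psi$ is at most $u/8$, so $\Psi(v)-\Psi(u)\ge-O(\rho)$. The integrand is at least $-2\tau^2/\lambda\ge-u\delta/4$. Since $(R_2+\lambda R_1)(f_0)=(1+\lambda)R_2(f_0)-u\delta/4$, we conclude that
\[
\max_eR_e(f)\ge\frac{(R_2+\lambda R_1)(f)}{1+\lambda}\ge R_2(f_0)-u\delta/2-O(\rho).
\]
Together with \eqref{eq:opt}, this gives $\Exc(f)\ge u_0\delta/4$ and proves the theorem.\qed

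\subsection{Proof of Theorem~\ref{thm:paired}}\label{app:paired}
\paragraph{Proof of (i).}
We condition on the data used by the base procedure. Given the earlier rounds, $h_b$, $h_b'$ and the $b$-th held-out observations are independent. The conditional expectation of $z_{b,e}\in[-1,4]$ is therefore $R_e(F_{q^{(b)}})$. For payoffs in an interval of length $5$, the regret bound for exponential weights \citep[Theorem~2.2]{CL06} reads
\[
\max_e\sum_bz_{b,e}\le\sum_b\sum_eq_e^{(b)}z_{b,e}+5\sqrt{m\log(K)/2}.
\]
By Hoeffding's lemma, each sum $\sum_b(R_e(F_{q^{(b)}})-z_{b,e})$ is sub-Gaussian with variance proxy $25m/4$. The expected maximum of these $K$ sums is thus also at most $5\sqrt{m\log(K)/2}$. Let $\bar F:=m^{-1}\sum_bF_{q^{(b)}}$. By convexity of the risks,
\[
\E\max_eR_e(\bar F)\le\frac1m\sum_b\E R_{q^{(b)}}(F_{q^{(b)}})+10\sqrt{\frac{\log K}{2m}} .
\]
For every $q$, we have $R_q(F_q)=R_q(f^q)+\|F_q-f^q\|_q^2\le R^*+\|F_q-f^q\|_q^2$.

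It remains to bound $H:=\hat f^{\mathrm{pair}}-\bar F$. For fixed $x$, $H(x)$ is an average of $2m$ martingale differences, each with conditional range of length at most $2$. It is sub-Gaussian with variance proxy $1/(2m)$, so $\E\exp(mH(x)^2/2)\le\sqrt2$. Jensen's inequality gives $\E\exp(m\|H\|_e^2/2)\le\sqrt2$, and then $\E\max_e\|H\|_e^2\le2\log(2K)/m$. Since $R_e(\hat f^{\mathrm{pair}})\le R_e(\bar F)+4\|H\|_e$ and $10/\sqrt2+4\sqrt2<13$, (i) follows.

\paragraph{Proof of (ii).}
Let $h_q$ be the tree with leaf values $\E_q[Y\mid X\in A]$, and let $\E_{\mathrm{grid}}$ denote the expectation over the grid. By Lemma~\ref{lem:leaf} and Jensen's inequality, $\|F_q-\E_{\mathrm{grid}}h_q\|_q^2\le2\E_{\mathrm{grid}}\chi^2$ for all $q$ simultaneously. Here $\E\chi^2\le4K(N^d+1)/n$. By Lemma~\ref{lem:taylor}(i), $|\E_{\mathrm{grid}}h_q-f^q|\le CN^{-2}$ on $\Q$, uniformly over $q$ and $\mathcal P_L$, and there is no bias at $x_0$. The first term in (i) is therefore $O(N^{-4}+N^d/n)=O(n^{-4/(d+4)})$.

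\paragraph{Proof of (iii).}
Let $X$ be uniform on $\Q$ in all environments. First, let all environments coincide, with $Y\in\{-1,1\}$ and regression function
\[
f_s(x)=c\,\ell^2\sum_As_A\phi\big((x-z_A)/\ell\big),\qquad s_A\in\{-1,1\}.
\]
Here the $z_A$ are the cell centers of a grid of side $\ell\asymp n^{-1/(d+4)}$, the function $\phi\ne0$ is smooth and supported in $(-1/2,1/2)^d$, and $c$ is so small that the model lies in $\mathcal P_L$. Then $\Exc(f)=\|f-f_s\|^2$. Changing one sign changes the law of the sample by a Kullback--Leibler divergence of $O(n\ell^{d+4})=O(1)$. Assouad's lemma \citep[Theorem~2.12]{Tsy09} then shows that, for some $s$, any estimator gets a constant fraction of the signs wrong in expectation. Each wrong sign costs $c\ell^{d+4}$, which gives the lower bound $c\ell^4$.

Second, let $Y$ be independent of $X$. Take $Y\sim\mathrm{Bernoulli}(1/2+s)$ in the first environment and $-Y\sim\mathrm{Bernoulli}(1/2)$ in all others, where $s=\pm n^{-1/2}/4$. With $v:=\int f$,
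\[
R_1(f)\ge(\tfrac12+s)(1-2v)+v^2,\qquad R_2(f)\ge\tfrac12+v+v^2,
\]
with equality for constant $f$. The two parabolas meet at $v_s=s/(2+2s)$, where their slopes are at most $-1/2$ and at least $1/2$, respectively. Hence $\Exc(f)\ge|v-v_s|/2$. The two values of $v_s$ are at least $cn^{-1/2}$ apart, and the two laws of the sample have bounded Kullback--Leibler divergence. The two-point bound \citep[Theorem~2.2]{Tsy09} gives the lower bound $cn^{-1/2}$. Combining the two bounds proves (iii).\qed

\end{document}
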